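\documentclass[12pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newcommand*{\ip}[2]{\langle #1,#2\rangle}

\title{Monopoly pricing can survive price signalling if firms set several prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If better firms have lower costs and each firm sets one price, then signalling is known to make prices competitive despite small search costs. I ask what happens when a firm sets several prices. With two firm types, a constant quality premium and concavity assumptions, I characterise the symmetric equilibria that satisfy the Intuitive Criterion. The good type acts as a monopolist whose profit, computed at the bad type's costs, is capped. If no offer is efficient for both types, as with two-part tariffs or generic linear multiproduct demand, then a small enough quality difference leaves the Diamond paradox intact at every positive search cost. For linear demand, prices have a closed form in the limit of inelastic participation. A large quality difference then yields loss leaders, and total surplus can be lower than under monopoly pricing.

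Keywords: Price signalling, Diamond paradox, multiproduct pricing, two-part tariffs, loss leaders.

JEL classification: D82, D83, L13.
\end{abstract}

A shop posts a price for each of its goods, a garage charges separately for parts and labour, and a utility has a fixed fee and a unit rate. Comparing such price lists takes time, and by the argument of \cite{diamond1971}, any cost of comparison leads to monopoly pricing. \cite{heinsalu2018} found a way out for markets in which firms privately know their quality and better firms have lower costs. A good firm cuts its price to distinguish itself, consumers who meet a bad firm look further, and the bad firm cuts its price to keep them. This \emph{race to the bottom} ends at the bad firm's cost, even if the differences in cost and quality are tiny, as long as search is cheaper still. In that model a firm sets one price. This paper asks where the race ends when a firm sets several.

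What the race drives down is the profit that a bad firm would earn by copying a good one. With one price, the good firm lowers this profit by handing money to consumers. With several, it can also tilt its price list, charging little where its cost advantage is large and much elsewhere. The tilt wastes surplus, and the waste shelters the bad firm, because a consumer who would find only a distorted price list by searching is willing to stay. The race stops when the waste has used up the good firm's quality advantage.

In the market studied here, each of at least two firms is good or bad. A firm posts an offer, such as a price vector or a tariff, and consumers search sequentially. Consumers differ in their outside options and put the same premium on good quality. The set of offers and the distribution of outside options satisfy concavity conditions. Equilibria are symmetric and satisfy the Intuitive Criterion, applied after loss-making offers are deleted.

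Theorem~\ref{thm:char} shows that an equilibrium exists and reduces the description of all equilibria to one scalar equation. The good type behaves like a regulated monopolist. It keeps its cost advantage, but its profit at the bad type's costs may not exceed the bad type's equilibrium profit.

Theorem~\ref{thm:diamond} assumes that no offer is efficient for both types. This holds for two-part tariffs, and for linear demand for two or more goods unless the cost advantage points in one exceptional direction. Below a positive threshold for the quality difference, which does not depend on the search cost, the cap is slack and signalling has no effect. No consumer then gets more than the better of the two types' monopoly offers. In both applications, if the cost and quality differences vanish together, at any relative rate, then every equilibrium converges to monopoly. With one price, the same limit is competitive when search is cheap enough.

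Theorem~\ref{thm:linear} solves the case of linear demand as participation becomes inelastic. The outcome depends on an angle $\alpha$ between the cost advantage and the competitive basket. Even a completed race gives the good type's customers only a fraction $\cos^2(\alpha/2)$ of the surplus from prices equal to the bad type's costs. If the quality difference is large, the cost difference is small and $\alpha>60^\circ$, then total surplus is lower than when good firms charge monopoly prices. For independent goods and a small cost difference, a ban on selling below cost restores a nearly competitive equilibrium.

\subsubsection*{Literature}

The monopoly pricing result of \cite{diamond1971} was extended to firms with different costs by \cite{reinganum1979}. It fails if some consumers compare prices for free or see several at once \citep{burdett1983,stahl1989}, or if tastes are idiosyncratic \citep{wolinsky1986}. \cite{zhou2014} and \cite{rhodes2015} study search with multiproduct firms whose quality is not private information.

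The closest work is \cite{heinsalu2018,heinsalu2021}, from which I take the negatively related cost and quality, the refinement and the race to the bottom. The robustness section of the 2018 paper remarks that a good firm would charge its monopoly price if it had a cheaper separate signal, such as advertising. Here no separate signalling technology is present. The same cost advantage that starts the race also stops it, and the point at which it stops is derived. A constant quality premium is used in parts of \cite{heinsalu2019}, where search is free.

Least-cost separation with two signals goes back to \cite{milgrom1986}. The idea that a low-cost firm signals by acting as if its cost were lower still is due to \cite{bagwell1988}, and the distortion caused by a profit cap recalls \cite{averch1962}. \cite{simester1995} studies signalling of cost by an advertised price, and \cite{baye2021} show that a multiproduct monopolist can signal quality through relative prices with little distortion. The new element here is that search makes the cap endogenous, so that the distortion determines how much competition there is. Loss leaders have other explanations in \cite{lal1994} and \cite{chen2012}, and the latter also find that banning them can help consumers. Describing offers by the utility they provide follows \cite{armstrong2001}.

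Section~\ref{sec:setup} describes the market and Section~\ref{sec:eq} solves it. Section~\ref{sec:robust} considers a price floor, the role of the assumptions, and observable types.

\section{Competition in offers with costly learning}
\label{sec:setup}

Each of $n\geq2$ firms is good ($G$) with probability $\mu\in(0,1)$ and bad ($B$) otherwise. Types are independent and privately known. The firms simultaneously post \emph{offers} from a separable metric space $O$. Three continuous functions describe an offer $o$.
\begin{itemize}
\item A consumer who accepts it gets $u(o)$ from a bad firm and $u(o)+\Delta$ from a good one, where $\Delta>0$ is the quality premium.
\item A bad firm earns the margin $m(o)$ per customer.
\item A good firm earns $m(o)+d(o)$, where $d(o)>0$ is its cost advantage.
\end{itemize}
The argument $o$ is often omitted. Every offer may carry either of two payoff-irrelevant labels. Like the cheap talk in \cite{heinsalu2021}, this lets the types be told apart if they choose the same prices.

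There is a unit mass of consumers. Each knows her outside option, which has a continuous cdf $Q$. She visits the firms in uniformly random order, sees the first offer for free and pays $s>0$ for each further one. At any point she may accept one offer that she has seen, or take her outside option. Everyone is risk-neutral.

Let $V:=\{o:m+d\geq0\}$ be the set of \emph{viable} offers. The following assumptions are maintained.
\begin{enumerate}
\item[(A1)] $V$ is compact and some offer has $m>0$.
\item[(A2)] From each offer with $m+d>0$ there starts a continuous path, called a \emph{price cut}, along which $u$ strictly increases and $d$ does not decrease, and which ends at an offer with $m<0$.
\item[(A3)] For any two viable offers and any weights, some offer, called their \emph{mixture}, has $u$, $m$ and $d$ at least equal to the weighted averages.
\item[(A4)] $Q$ is positive, strictly increasing and concave on $I:=[\min_V u,\ \max_V u+\Delta]$.
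\end{enumerate}
A uniform distribution with a wide enough support satisfies (A4). The other assumptions hold in the following examples.

\begin{ex}[One price]\label{ex:one}
An offer is a price $P\leq\bar P$ for one unit, and the costs satisfy $c_G<c_B<\bar P$. Then $u=-P$, $m=P-c_B$ and $d=c_B-c_G$, and the outside option is minus the consumer's valuation. This is the market of \cite{heinsalu2018} with continuous prices and a constant quality premium.
\end{ex}

\begin{ex}[Two-part tariff]\label{ex:tariff}
A quantity $x\in[x_0,x_1]$, with $x_0>0$, is worth $U(x)$, where $U$ is differentiable and strictly concave. A tariff is identified with the quantity $x$ and total payment $T\leq U(x)$ that it induces. Then $u=U(x)-T$, $m=T-c_Bx$ and $d=(c_B-c_G)x$. Assume that $W(x):=U(x)-c_Bx$ has a positive maximum at an interior point $x_B$. A price cut lowers $T$, and a mixture averages $(x,T)$.
\end{ex}

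\begin{ex}[Linear demand]\label{ex:linear}
A basket $x\in\mathbb R^K_+$ is worth $a\cdot x-\frac12x\cdot Mx$, with $M$ symmetric and positive definite. The unit cost vectors are $c_B$ and $c_G=c_B-\delta$. A price vector $p=a-Mx$, possibly with negative entries, is identified with the basket $x$ that it induces. Define
\[
\ip xz:=x\cdot Mz,\qquad |x|:=\ip xx^{1/2},\qquad e:=M^{-1}(a-c_B),\qquad g:=M^{-1}\delta.
\]
The basket bought at prices $c_B$ is $e$, and at prices $c_G$ it is $e+g$. Assume that $a-c_B$, $\delta$, $e$ and $g$ have positive entries. Then
\[
u=\tfrac12|x|^2,\qquad m=\ip xe-|x|^2,\qquad d=\ip xg.
\]
To keep $d$ positive, require $|x|\geq x_0$ for an arbitrary $x_0\in(0,|e|/2)$. A price cut scales $x$ up. A mixture averages two baskets and scales the result up until $u$ equals its average.
\end{ex}

Suppose that type $\theta$ of every firm draws its offer from a distribution $\sigma_\theta$, and that consumers put probability $\beta(o)$ on the good type after seeing $o$. The \emph{perceived utility} of $o$ is $y=u(o)+\beta(o)\Delta$. Let $H$ be its cdf, and define the \emph{reservation utility} $r$ by
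\begin{equation}\label{eq:res}
\int (y-r)^+\,dH(y)=s.
\end{equation}
By \cite{weitzman1979}, a consumer who has firms left to visit continues if her best option so far is below $r$, and stops if it is above $r$. Ties may be broken in any way.

Demands and profits are multiplied by $n$, so each firm initially has a unit mass of consumers. Let $A$ be the expected mass who arrive at a firm after visiting another. A consumer arrives if her outside option and all her earlier offers are below $r$, and only if none is above $r$. Thus
\begin{equation}\label{eq:A}
Q(r)\sum_{k=1}^{n-1}H(r-)^k\ \leq\ A\ \leq\ Q(r)\sum_{k=1}^{n-1}H(r)^k,
\end{equation}
where $H(r-)$ is the left limit. An offer above $r$ is accepted by all arrivals and by the initial consumers who prefer it to their outside option. An offer below $r$ is accepted only after all the others have been seen. The expected demand $D(o)$ for an offer with perceived utility $y$ therefore satisfies
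\begin{equation}\label{eq:N}
N(y-)\leq D(o)\leq N(y),\qquad
N(y):=\begin{cases}Q(y)+A&\text{if }y\geq r,\\ nH(y)^{n-1}Q(y)&\text{if }y<r.\end{cases}
\end{equation}
By \eqref{eq:A}, $N\leq Q+A$. The function $N$ is nondecreasing and right-continuous, and it is strictly increasing on the part of $I$ where it is positive.

\begin{defi}\label{def:eq}
An \emph{equilibrium} consists of $\sigma_G,\sigma_B$, a measurable belief $\beta$ and a consumer strategy that treats the firms alike, such that:
\begin{enumerate}[(a)]
\item consumers search and buy optimally;
\item $\sigma_\theta$-almost every offer maximises the profit of type $\theta$ and gives it a nonnegative margin;
\item $\beta$ is a version of the conditional probability of $G$ given the offer;
\item $\beta(o)=1$ if $m<0$ or $N(u+\Delta)m<\pi$, where $\pi$ is the bad type's profit.
\end{enumerate}
\end{defi}
No belief gives an offer more demand than $N(u+\Delta)$. Part (d) is thus the Intuitive Criterion of \cite{cho1987}, after deleting each type's weakly dominated loss-making offers. Below, a statement about a type's offers means $\sigma_\theta$-almost all of them, and $\pi_G$ is the good type's profit.

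\section{Equilibrium}
\label{sec:eq}

This section guesses an equilibrium, shows that all equilibria have the guessed form, and then determines how far the race to the bottom goes.

Two benchmarks for the bad type are needed. Its competitive offers give the utility $u^c:=\max\{u:m\geq0\}$. Its monopoly offers maximise $Q(u)m$, earn $\pi^m>0$ and give the utility $u^m$. By (A2), every offer with $m>0$ has $u<u^c$, so $u^m<u^c$. By (A3), there are such offers with $u$ arbitrarily close to $u^c$.

For $\pi\in[0,\infty]$ and $A\geq0$, define the good type's \emph{capped profit} on $V$ by
\begin{equation}\label{eq:J}
J_{\pi,A}(o):=[Q(u+\Delta)+A]\,d+\min\big\{[Q(u+\Delta)+A]\,m,\ \pi\big\}.
\end{equation}
Let $y^*(\pi,A)$ be the value of $u+\Delta$ at its maximisers. The good type's monopoly offers give $y^m:=y^*(\infty,0)$. Lemma~\ref{lem:cap} in Appendix~\ref{app:A} shows that $u^m$ and $y^*$ are well defined. Put $\bar A(r):=Q(r)\sum_{k=1}^{n-1}(1-\mu)^k$.

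The \textbf{guessed equilibrium} is as follows.
\begin{enumerate}
\item The \emph{state} $(r,A,\pi)$ takes one of three forms:
\begin{enumerate}[(i)]
\item $r<u^c$, $A=0$ and $\pi=\max\{Q(u)m:u\geq r\}$;
\item $r=u^c$, $A\in[0,\bar A(r)]$ and $\pi=0$;
\item $r>u^c$, $A=\bar A(r)$ and $\pi=0$.
\end{enumerate}
\item The bad type's offer $o_B$ attains the maximum in case (i), and is competitive otherwise. It gives the utility $u_B=\min\{u^c,\max\{r,u^m\}\}$.
\item The good type's offer $o_G$ maximises $J_{\pi,A}$ subject to $u+\Delta\geq r$. It gives the utility $y_G=\max\{r,y^*(\pi,A)\}$.
\item The state solves
\begin{equation}\label{eq:fix}
\mu(y_G-r)+(1-\mu)(u_B-r)^+=s.
\end{equation}
\item The two offers carry different labels. Belief is $1$ at $o_G$ and wherever Definition~\ref{def:eq}(d) requires it, and $0$ elsewhere.
\end{enumerate}

Appendix~\ref{app:A} verifies the guess. The states form a curve along which the left side of \eqref{eq:fix} moves continuously from infinity to zero, so a solution exists. The beliefs hold the bad type's payoff from every offer to at most $\pi$. The good type's payoff from every offer is then at most its capped profit, which it already maximises.

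The next two lemmas show that equilibria take no other form. All proofs not given in the text are in Appendix~\ref{app:B}.

\begin{lemma}\label{lem:sep}
In any equilibrium, belief is $1$ at the good type's offers and $0$ at the bad type's. The bad type's offers maximise $N(u)m$, with value $\pi$. The good type's offers receive demand $N(u+\Delta)$ and maximise
\[
J(o):=N(u+\Delta)d+\min\{N(u+\Delta)m,\ \pi\}
\]
on $V$, with value $\pi_G>0$.
\end{lemma}

Starting from any offer, the good type can cut prices until the bad type would no longer copy it. At that point it earns the bad type's profit plus its cost advantage on all its customers. This is why its profit is capped only at the bad type's costs.

\begin{lemma}\label{lem:two}
In any equilibrium, one of the following holds.
\begin{enumerate}[(a)]
\item $\pi>0$, $r<u^c$, both types offer at least $r$, and $A=0$.
\item $\pi=0$, $r\geq u^c$, and the bad type's offers are competitive.
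\end{enumerate}
\end{lemma}

The reason is that firms whose customers search are in Bertrand competition. Either the bad type offers enough to stop search, or it earns nothing.

\begin{thm}\label{thm:char}
Equation \eqref{eq:fix} has a solution, and every solution yields an equilibrium through parts 1--5. Conversely, in every equilibrium, $(r,A,\pi)$ and the offers of both types satisfy parts 1--4.
\end{thm}

Say that the cap \emph{binds} at an offer of the good type if $N(u+\Delta)m=\pi$, and is \emph{slack} if $N(u+\Delta)m<\pi$. If the cap is slack, then signalling is free and the race does not start. If it binds and $\pi=0$, then the race is completed. If it binds and $\pi>0$, then the race has stalled. In the last case, Theorem~\ref{thm:char} gives
\[
Q(y_G)m(o_G)=Q(u_B)m(o_B),\qquad |y_G-u_B|\leq s/\min\{\mu,1-\mu\}.
\]
For small $s$, the two offers have almost the same $m$, but the good type's has a $u$ that is lower by almost $\Delta$. Its quality premium is dissipated by distorted prices.

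With one price there is nothing to distort, so the race cannot stall. The next proposition restates the conclusion of \cite{heinsalu2018} in the present setting. It shows that the contrasting results below come from the set of offers alone.

\begin{prop}\label{prop:one}
Suppose that $d$ is a nondecreasing function of $u$, as in Example~\ref{ex:one} or in Example~\ref{ex:linear} with one good. If $s<\mu\Delta$, then in every equilibrium $\pi=0$ and both types' offers have $u\geq u^c$.
\end{prop}

With several prices, the good type's offer has to pass two tests.

\begin{lemma}\label{lem:tests}
Let $o$ be an equilibrium offer of the good type.
\begin{enumerate}[(a)]
\item No offer has strictly larger $u$, $d$ and $m+d$ than $o$.
\item If the cap binds at $o$, then no offer $o'$ has $m(o')>m(o)$ and $u(o')\geq u(o)+\Delta$.
\end{enumerate}
\end{lemma}

The first test pulls the offer towards the good type's costs. The second keeps it close to an offer suited to the bad type's costs, since otherwise the bad type could match its utility more profitably. Call an offer \emph{efficient} for a type if no other offer has a weakly larger $u$ and a strictly larger margin for that type. The types are \emph{misaligned} if no offer with $m\geq0$ is efficient for both. For misaligned types and small $\Delta$, the two tests conflict.

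\begin{thm}\label{thm:diamond}
Fix $O$ and $Q$, with (A4) holding for some quality premium and hence for all smaller ones.
\begin{enumerate}[(a)]
\item If the types are misaligned, then there is $\Delta_0>0$ such that for all $\Delta<\Delta_0$ and all $s$, $\mu$ and $n$, the cap is slack in every equilibrium. The offers are then also equilibrium offers with observable types, and none gives more than $\max\{u^m,y^m\}$.
\item Replace $d$ by $\varepsilon d$, and suppose that the types are misaligned for every $\varepsilon\in(0,1]$. Fix $\mu$ and $n$. Along any sequence of equilibria with $\varepsilon\to0$, $\Delta\to0$ and arbitrary $s>0$, both types' profits converge to $\pi^m$ and the utilities they offer converge to $u^m$.
\end{enumerate}
\end{thm}

In Example~\ref{ex:one}, every offer is efficient for both types. In Example~\ref{ex:tariff}, an efficient offer for type $\theta$ has the quantity $x_\theta$ that maximises $U(x)-c_\theta x$. Any cost advantage makes $x_G>x_B$, so both parts of the theorem apply. One may take
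\[
\Delta_0=W(x_B)-W(x_G).
\]
Indeed, Lemma~\ref{lem:tests}(a) forces the good type's quantity to be at least $x_G$. If $\Delta<\Delta_0$, then the tariff with quantity $x_B$ and a $u$ higher by $\Delta$ has a larger $m$, so the cap is slack by Lemma~\ref{lem:tests}(b).

In Example~\ref{ex:linear}, the Cauchy--Schwarz inequality shows that efficient baskets are multiples of $e$ for the bad type and of $e+g$ for the good type. Define
\[
S:=\tfrac12|e|^2,\qquad \gamma:=\frac{|g|}{|e|},\qquad \cos\alpha:=\frac{\ip eg}{|e||g|}.
\]
Here $S=u^c$ is the competitive surplus, $\gamma$ is the size of the cost advantage, and $\alpha\in[0^\circ,90^\circ)$ describes its direction. Both parts of Theorem~\ref{thm:diamond} apply when $\alpha>0$, that is, unless $\delta$ is proportional to $a-c_B$.

The next theorem covers quality differences of every size. Say that \emph{participation becomes inelastic} along a sequence of cdfs $Q$ satisfying (A4) if they converge on $I$ to a positive constant. The uniform distributions on $[-j,j]$, as $j\to\infty$, are an example.

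\begin{thm}\label{thm:linear}
In Example~\ref{ex:linear}, let $\alpha>0$ and $\gamma<1$, and put
\[
t:=\min\left\{1,\ \max\left\{\gamma,\ \frac{\Delta-s/\mu}{S\sin^2(\alpha/2)}\right\}\right\}.
\]
As participation becomes inelastic, along any sequence of equilibria, the good type's prices and the surplus $u$ from them converge to
\[
p_G=\frac{a+c_B}{2}-\frac{t}{2\gamma}\,\delta,\qquad u_G=\frac S4\,(1+2t\cos\alpha+t^2).
\]
If $t>\gamma$, then the bad type's prices converge to $c_B+\frac{1-t}2(a-c_B)$.
\end{thm}

The good type charges the monopoly prices for the cost vector $c_B-(t/\gamma)\delta$. At $t=\gamma$ these are its true monopoly prices. Beyond that point, $t$ rises linearly in $\Delta-s/\mu$ until the race is completed at $t=1$. The slope tends to infinity as $\alpha\to0$, which corresponds to the jump to competitive pricing in Proposition~\ref{prop:one}.

For instance, take two independent symmetric goods and a small cost advantage that is almost entirely in one of them, so that $\alpha\approx45^\circ$. If $\Delta-s/\mu=0.015\,S$, then $t\approx0.10$ and $u_G\approx0.29\,S$. Monopoly gives about $0.25\,S$, whereas the race with one good gives $S$.

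A completed race does not bring prices to cost either. At $t=1$,
\[
p_G-c_B=\tfrac12\,(a-c_B-\delta/\gamma),\qquad u_G=S\cos^2(\alpha/2).
\]
This price vector breaks even at the bad type's costs, with some prices above those costs and others below. It is unchanged when $\delta$ is scaled down, so for a small cost advantage some goods are sold below the good type's own cost. The fraction $\cos^2(\alpha/2)$ always exceeds $1/2$, and approaches $1/2$ when the advantage is concentrated in one of many independent symmetric goods.

\section{Robustness}
\label{sec:robust}

The waste that stalls the race comes from tilted prices, so limiting the tilt can revive competition. Suppose that no good may be sold below the lowest cost at which it can be produced.

\begin{prop}\label{prop:floor}
In Example~\ref{ex:linear}, let $M$ be diagonal and impose the price floor $p\geq c_G$. If $\Delta-s/\mu>3\gamma(1+\gamma)S$, then there is an equilibrium in which the bad type charges $c_B$ and the good type's offer has $u\geq[1-3\gamma(1+\gamma)]S$.
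\end{prop}

Take $\alpha>0$, a small quality difference, and a search cost and cost difference that are much smaller. Without the floor, every equilibrium is close to monopoly by Theorem~\ref{thm:diamond}(b). With it, some equilibrium is close to competitive. The proposition does not say that the floor eliminates the other equilibria.

Concavity is not what makes the cap slack. Neither (A3) nor the concavity of $Q$ is used in Lemmas~\ref{lem:sep} and~\ref{lem:tests}, or in the first assertion of Theorem~\ref{thm:diamond}(a). These assumptions serve to construct and classify equilibria, mainly by making a locally optimal offer globally optimal.

Several cases are outside the results. I do not treat asymmetric equilibria or more than two types. The quality premium is a fixed amount per customer, whereas in \cite{heinsalu2018} it rises with the consumer's valuation. Consumers agree on the ranking of offers, so tariffs do not screen them. Finally, I do not claim that \eqref{eq:fix} always has a unique solution. Theorems~\ref{thm:diamond} and~\ref{thm:linear} hold for all of its solutions.

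\subsection{Comparison to observable types}

Now let a consumer see a firm's type together with its offer. Parts (c) and (d) of Definition~\ref{def:eq} are dropped.

\begin{prop}\label{prop:obs}
\begin{enumerate}[(a)]
\item With observable types, Theorem~\ref{thm:char} holds with $J_{\infty,A}$ and $y^*(\infty,A)$ in part 3, and without part 5. No equilibrium offer gives more than $\max\{u^m,y^m\}$.
\item In the setting of Theorem~\ref{thm:linear}, let $\Delta-s/\mu>S$. As participation becomes inelastic, total surplus with private types minus total surplus with observable types converges to a positive multiple of $2\cos\alpha+3\gamma-1$.
\end{enumerate}
\end{prop}

In part (b), the race is completed and the bad type earns nothing. Nevertheless, for a small cost advantage and $\alpha>60^\circ$, the good type's loss leaders destroy more surplus than its monopoly prices would. With $K$ independent symmetric goods and the advantage almost entirely in one, $\cos\alpha\approx K^{-1/2}$, so five goods suffice.

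\section{Conclusion}

Signalling by low prices disciplines a good firm by limiting what a bad firm could earn from the same offer. With one price, this limit amounts to competition. With several, it works like cost-based regulation of a monopolist, which the firm partly evades by rearranging its prices. In the markets studied here, if the types have no efficient offer in common, then a small quality difference does not overturn the Diamond paradox. A large one removes the bad type's profit, but need not raise total surplus.

Low overall margins in a multiproduct search market are therefore weak evidence that its prices are close to cost. The model predicts that the discounts of better firms fall on the goods in which their cost advantage is greatest. It also suggests that a policy which relies on price signalling may work better together with a restriction on selling below cost.

\appendix
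\section{Verification of the guessed equilibrium}
\label{app:A}

The first lemma describes the two types' optimisation problems.

\begin{lemma}\label{lem:cap}
Fix $\pi\in[0,\infty]$ and $A\geq0$.
\begin{enumerate}[(a)]
\item All maximisers of $J_{\pi,A}$ on $V$ have the same value $y^*(\pi,A)$ of $u+\Delta$. It is continuous in finite $(\pi,A)$.
\item Suppose that some offer has $m+d>0$ and $u+\Delta\geq r$, and let $o$ maximise $J_{\pi,A}$ subject to $u+\Delta\geq r$. Then $u(o)+\Delta=\max\{r,y^*(\pi,A)\}$. If this exceeds $r$, then $o$ is an unconstrained maximiser.
\item The offer in (b) satisfies $[Q(u+\Delta)+A]m\leq\pi$. If the inequality is strict, then $o$ also maximises $J_{\infty,A}$ subject to the same constraint.
\end{enumerate}
Likewise, all maximisers of $Q(u)m$ give the same utility $u^m$, and for $r<u^c$, its maximisers subject to $u\geq r$ give $\max\{r,u^m\}$.
\end{lemma}
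\begin{proof}
Write $L:=Q(u+\Delta)+A$, so that $J_{\pi,A}=\min\{L(m+d),\ \pi+Ld\}$. This is positive exactly when $m+d>0$. Maximisers exist by (A1).

Let $o,o'$ have $m+d>0$, and let $o_\tau$ be their mixture with weight $\tau\in(0,1)$ on $o'$. By (A3) and (A4), each of $L$, $d$ and $m+d$ at $o_\tau$ is at least its weighted arithmetic mean, and hence at least its weighted geometric mean. Thus
\begin{equation}\label{eq:gm}
(L\phi)(o_\tau)\ \geq\ (L\phi)(o)^{1-\tau}(L\phi)(o')^{\tau}\qquad\text{for }\phi\in\{d,\ m+d\}.
\end{equation}
If $u(o)\neq u(o')$, then $L(o)\neq L(o')$, so \eqref{eq:gm} is strict and
\begin{equation}\label{eq:qc}
J_{\pi,A}(o_\tau)>\min\{J_{\pi,A}(o),J_{\pi,A}(o')\}.
\end{equation}

(a) Uniqueness of the utility follows from \eqref{eq:qc}, and continuity from the maximum theorem.

(b) If $y^*\geq r$, then the unconstrained maximisers are feasible, so $o$ is one of them. Let $y^*<r$. If $u(o)+\Delta>r$, then a mixture with a small weight on an unconstrained maximiser is feasible, and is better by \eqref{eq:qc}. Therefore $u(o)+\Delta=r$.

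(c) If $Lm>\pi$, then a small price cut preserves this inequality and strictly raises $Ld$, contradicting optimality. If $Lm<\pi$, then $J_{\pi,A}(o)=L(m+d)<\pi+Ld$. Suppose that a feasible $o'$ has a larger $L(m+d)$. By \eqref{eq:gm}, for small $\tau$, both $L(m+d)$ and $\pi+Ld$ at $o_\tau$ exceed $J_{\pi,A}(o)$, a contradiction.

The arguments for (a) and (b) apply equally to the product $Q(u)m$ on offers with $m>0$.
\end{proof}

\begin{lemma}\label{lem:state}
Some state solves \eqref{eq:fix}.
\end{lemma}
\begin{proof}
The function $r\mapsto\max\{Q(u)m:u\geq r\}$ on $(-\infty,u^c]$ is nonincreasing and vanishes at $u^c$. It is left-continuous by compactness, and right-continuous by applying a small price cut to a maximiser. The states therefore form a continuous curve. First $r$ rises to $u^c$, then $A$ rises to $\bar A(u^c)$, and then $r$ rises further.

Define $u_B$ and $y_G$ by the formulas in parts 2 and 3. By Lemma~\ref{lem:cap}(a), the left side of \eqref{eq:fix} is continuous along the curve. It tends to infinity as $r\to-\infty$ and is zero for $r\geq\max I$, so it equals $s$ somewhere.
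\end{proof}

\begin{lemma}\label{lem:verify}
Every state that solves \eqref{eq:fix} yields an equilibrium.
\end{lemma}
\begin{proof}
In case (i), $o_B$ is feasible in part 3, so Lemma~\ref{lem:cap}(b) applies. In cases (ii) and (iii), \eqref{eq:fix} gives $y^*(0,A)>r$, so $o_G$ is an unconstrained maximiser.

Equation \eqref{eq:fix} is \eqref{eq:res} for the guessed offers, so $r$ is the reservation utility. Let indifferent consumers stop in case (i), which gives $A=0$. In case (ii), let them continue with the probability that produces the required $A$. In case (iii), $A=\bar A(r)$ by \eqref{eq:A}. The bad type earns $\pi$ in each case. By Lemma~\ref{lem:cap}(c), the good type earns $J_{\pi,A}(o_G)$. At $o_B$ we have $m\geq0$ and $N(u+\Delta)m\geq\pi$, so $\beta(o_B)=0$. Parts (c) and (d) of Definition~\ref{def:eq} hold.

Every offer satisfies $N(u)m\leq\pi$. In case (i) this is because $N=0$ below $r$ and $N=Q$ from $r$ on. In the other cases, $m>0$ implies $u<u^c$ and hence $N(u)=0$. So the bad type cannot gain from an offer with belief $0$. It cannot gain from $o_G$, by Lemma~\ref{lem:cap}(c), nor from the other offers with belief $1$, by their definition. Thus $Dm\leq\pi$ at every offer.

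The good type's payoff from a viable offer is therefore $\min\{D(m+d),\ \pi+Dd\}$, which increases in $D$. As $D\leq Q(u+\Delta)+A$, this is at most $J_{\pi,A}(o)$. That rules out all deviations in cases (ii) and (iii), and those with $u+\Delta\geq r$ in case (i). The remaining offers in case (i) get no demand.
\end{proof}

\section{Proofs omitted from the main text}
\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
Take an offer with $m>0$. By \eqref{eq:N}, any small price cut from it gets demand at least $N(u)$, whatever the belief. Letting the cut vanish gives
\begin{equation}\label{eq:B}
\pi\geq N(u)m,
\end{equation}
and this is trivial for $m\leq0$.

With positive probability all firms are bad. A positive mass of consumers then buys, because $Q>0$ on $I$. Some offer with $m\geq0$ thus has positive demand, and $d>0$ gives $\pi_G>0$.

Next I show that $\pi_G\geq J(o)$ for every viable $o$. This is trivial unless $m+d>0$ and $N(u+\Delta)>0$. In that case let $(o_\tau)_{\tau\in[0,1]}$ be a price cut from $o$, and write $N_\tau:=N(u(o_\tau)+\Delta)$, with $m_\tau$ and $d_\tau$ defined similarly. Define $\tau^*$ as follows.

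If $N_0m_0<\pi$, put $\tau^*=0$. By right-continuity, $N_\tau m_\tau<\pi$ for $\tau$ slightly above $\tau^*$. Also, $N_0(m_0+d_0)=J(o)$.

If $N_0m_0\geq\pi$, put $\tau^*:=\sup\{\tau:N_\tau m_\tau\geq\pi\}$. Then $\tau^*<1$, because $m_1<0$. Monotonicity of $N_\tau$ and continuity of $m_\tau$ give $N_{\tau^*}m_{\tau^*}\geq\pi$. Again $N_\tau m_\tau<\pi$ for $\tau>\tau^*$, and
\[
N_{\tau^*}(m_{\tau^*}+d_{\tau^*})\geq\pi+N_0d_0=J(o).
\]

In both cases, Definition~\ref{def:eq}(d) gives $\beta(o_\tau)=1$ for $\tau$ slightly above $\tau^*$, so $D(o_\tau)\geq N_{\tau^*}$ by \eqref{eq:N}. Letting $\tau\downarrow\tau^*$ yields $\pi_G\geq N_{\tau^*}(m_{\tau^*}+d_{\tau^*})\geq J(o)$.

Now let $o$ be an offer of the good type. It has $D>0$ and $m+d>0$, and $Dm\leq\pi$ because the bad type does not gain by copying it. Hence
\[
\min\{D(m+d),\ \pi+Dd\}=\pi_G\geq J(o).
\]
The left side is strictly increasing in $D$ and equals $J(o)$ at $D=N(u+\Delta)$. Since $D\leq N(u+\beta\Delta)\leq N(u+\Delta)$, all these inequalities are equalities. Strict monotonicity of $N$ gives $\beta(o)=1$.

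The mean of $\beta$ is $\mu$ by Bayes' rule, so $\beta=0$ at the bad type's offers. At these offers $\pi=Dm\leq N(u)m$, and \eqref{eq:B} holds with equality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
Suppose that $\pi>0$. By Lemma~\ref{lem:sep}, the offers of both types get demand exactly $N(y)$. This demand is bounded away from zero, because profits are positive and margins are bounded.

Let $y_0$ be the lowest point of the support of $H$, and suppose that $y_0<r$. Right-continuity gives $N(y_0)>0$, so $H$ has an atom at $y_0$. A firm offering $y_0$ sells only if all firms offer $y_0$, and they then share the consumers. Its average demand is $H(y_0)^{n-1}Q(y_0)<N(y_0)$, a contradiction. Thus $y_0\geq r$.

Expected total sales are now $\int N\,dH=\int Q\,dH+A$. On the other hand, a consumer with an outside option below $r$ always buys, and one with an outside option above $r$ never searches. A consumer therefore buys exactly when her first offer beats her outside option, so total sales are $\int Q\,dH$. Hence $A=0$. The bad type's offers have $m>0$ and $u\geq r$, so $r<u^c$.

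Suppose that $\pi=0$. By \eqref{eq:B}, $N(u)=0$ at all offers with $m>0$, and these come arbitrarily close to $u^c$. Thus $N=0$ below $u^c$, which implies $r\geq u^c$ and $H(u^c-)=0$. The bad type's offers have $u\geq u^c$ and $m\geq0$, so they are competitive.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Lemmas~\ref{lem:state} and~\ref{lem:verify} prove the first sentence. For the converse, take any equilibrium.

In case (a) of Lemma~\ref{lem:two}, $N=Q$ from $r$ on, and both types offer at least $r$. Lemmas~\ref{lem:sep} and~\ref{lem:cap} give parts 1(i), 2 and 3.

In case (b), the bad type offers $u^c\leq r$. By \eqref{eq:res}, the good type offers more than $r$ with positive probability. Such an offer maximises $J$, which equals $J_{0,A}$ where $u+\Delta\geq r$. By Lemma~\ref{lem:cap}(b), it is an unconstrained maximiser of $J_{0,A}$, so $\pi_G=\max J_{0,A}$. Since $N\leq Q+A$ implies $J\leq J_{0,A}$, all offers of the good type maximise $J_{0,A}$ and give $y^*(0,A)>r$. Then \eqref{eq:A} gives part 1(ii) or 1(iii).

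In both cases, part 4 is \eqref{eq:res}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
We have $J_{\pi,A}(o_G)\geq J_{\pi,A}(o_B)$, because $o_B$ is feasible for the good type in case (i), and $o_G$ is an unconstrained maximiser in the other cases. With $L=Q(u+\Delta)+A$,
\[
\pi+(Ld)(o_G)\geq J_{\pi,A}(o_G)\geq J_{\pi,A}(o_B)=\pi+(Ld)(o_B).
\]
As $Ld$ is a strictly increasing function of $u$, this gives $u(o_G)\geq u_B$. In case (i), $u_B\geq r$, so $y_G-r\geq\Delta$, which contradicts \eqref{eq:fix} and $s<\mu\Delta$. Hence $\pi=0$ and $u(o_G)\geq u_B=u^c$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tests}]
By Lemma~\ref{lem:sep}, $N(u(o)+\Delta)>0$. An offer as in (a) would have a larger $J$ than $o$. An offer as in (b) would have $N(u(o'))m(o')>N(u(o)+\Delta)m(o)=\pi$. Both contradict Lemma~\ref{lem:sep}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diamond}]
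Both parts use the following claim. \emph{If $\Delta_j\to0$ and $o_j\to o$ are offers of the good type at which the cap binds, then $m(o)\geq0$ and $o$ is efficient for the bad type.} A binding cap gives $m(o_j)\geq0$. If $o$ were inefficient, then after a small price cut, some offer would have strictly larger $u$ and $m$ than $o$. For large $j$, this offer would contradict Lemma~\ref{lem:tests}(b).

(a) If no $\Delta_0$ exists, then by compactness there is a sequence as in the claim, with arbitrary $s_j$, $\mu_j$ and $n_j$. By misalignment, its limit $o$ is inefficient for the good type. After a small price cut, some offer $o'$ has strictly larger $u$ and $m+d$ than $o$. Efficiency for the bad type gives $m(o')\leq m(o)$, so $d(o')>d(o)$. For large $j$, the offer $o'$ contradicts Lemma~\ref{lem:tests}(a).

Thus the cap is slack for small $\Delta$. By Lemma~\ref{lem:cap}(c), parts 1--4 then hold with $J_{\infty,A}$ in part 3. Proposition~\ref{prop:obs}(a), whose proof does not use this theorem, gives the remaining assertions.

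(b) Let $d$ denote the unscaled advantage. Assumptions (A1)--(A4) continue to hold for $\varepsilon d$. Always $\pi\leq\pi^m$. Suppose that along a subsequence $\pi_j\to\pi<\pi^m$, $A_j\to A$, and offers $o_j$ of the good type converge to $o$. Let $o^m$ be a monopoly offer of the bad type, and put $L:=Q(u)+A$.

\emph{Step 1: properties of the limit.} For large $j$, $\pi_j<\pi^m$ forces $r_j>u^m$. Then $u_B\leq r_j$, and \eqref{eq:fix} gives $y_G>r_j$. So $o_j$ is an unconstrained maximiser of the capped profit, and $u(o)\geq u^m$.

The cap binds at $o_j$ for large $j$. Otherwise $o_j$ would maximise the uncapped profit, by Lemma~\ref{lem:cap}(c) applied with a nonbinding constraint. But that profit is at most $\pi_j+O(\varepsilon_j)$ at $o_j$, and at least $\pi^m$ at $o^m$. Hence $(Lm)(o)=\pi$, and $o$ is efficient for the bad type by the claim.

Take any offer $\hat o$ with $(Lm)(\hat o)>\pi$. For large $j$, the minimum in \eqref{eq:J} equals $\pi_j$ at both $\hat o$ and $o_j$. Compare their capped profits, subtract $\pi_j$, divide by $\varepsilon_j$ and take limits. This shows that
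\begin{equation}\label{eq:lim}
(Lm)(\hat o)>\pi\quad\Longrightarrow\quad (Ld)(\hat o)\leq(Ld)(o).
\end{equation}

\emph{Step 2: an offer that violates \eqref{eq:lim}.} Write $L_0,m_0,d_0$ for the values at $o$, and $L_1,m_1$ for those at $o^m$. From $u(o)\geq u^m$ and $L_0m_0=\pi<\pi^m\leq L_1m_1$, we get $L_0\geq L_1$ and $m_0<m_1$.

Fix a small $\eta>0$. By misalignment at scale $\eta$, some $o'$ has $u(o')\geq u(o)$ and $m(o')+\eta d(o')>m_0+\eta d_0$. Put $z:=d(o')-d_0$. Efficiency for the bad type gives $m(o')\leq m_0$, so $z>0$ and $m(o')>m_0-\eta z$. The offer $o'$ lies in the compact set $V$ of the unscaled market, so $z$ is bounded independently of $\eta$.

Let $\hat o$ be the mixture of $o'$ and $o^m$ with weight
\[
\tau:=\frac{2L_0\eta z}{\pi^m-\pi}
\]
on $o^m$. For small $\eta$, $\tau<1$. Put $L_\tau:=(1-\tau)L_0+\tau L_1\leq L_0$ and $m_\tau:=(1-\tau)m_0+\tau m_1$. By (A3) and (A4),
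\[
L(\hat o)\geq L_\tau,\qquad m(\hat o)\geq m_\tau-\eta z,\qquad d(\hat o)\geq(1-\tau)(d_0+z).
\]
Because $(L_0-L_1)(m_0-m_1)\leq0$, we have $L_\tau m_\tau\geq(1-\tau)L_0m_0+\tau L_1m_1$. Therefore
\[
L_\tau(m_\tau-\eta z)\geq\pi+\tau(\pi^m-\pi)-L_0\eta z=\pi+L_0\eta z>\pi,
\]
and so $(Lm)(\hat o)>\pi$. Moreover,
\[
(Ld)(\hat o)\geq(1-\tau)^2L_0(d_0+z)\geq L_0d_0+L_0z\left[1-\frac{4L_0\eta(d_0+z)}{\pi^m-\pi}\right],
\]
which exceeds $L_0d_0$ for small $\eta$. This contradicts \eqref{eq:lim}.

\emph{Step 3: conclusion.} Thus $\pi_j\to\pi^m$, and eventually $A_j=0$. The good type's profit lies between $\pi_j$ and $\pi_j+O(\varepsilon_j)$, so it also tends to $\pi^m$. Every limit point of either type's offers has $Q(u)m=\pi^m$, and hence $u=u^m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Among baskets of a given norm, only the multiple of $e$ maximises $m$. The only competitive basket is $e$, and multiples of $e$ smaller than $e/2$ have lower $u$ and $m$ than $e/2$. The bad type's basket is therefore $(1+b)e/2$ for some $b\in[0,1]$, with
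\[
u_B=\tfrac S4(1+b)^2,\qquad m(o_B)=\tfrac14|e|^2(1-b^2).
\]
Let $Q\to q>0$ on $I$. The convergence is uniform by monotonicity. Pass to a subsequence along which the bounded variables $r$, $A$ and $b$ converge, and denote the limits by the same letters. Since $u^m\to S/4$, in the limit $u_B=\min\{S,\max\{r,S/4\}\}$.

In each equilibrium, either $A=0$ and $\pi=Q(u_B)m(o_B)$, or $\pi=m(o_B)=0$. Using $m=\frac14|e|^2-|x-e/2|^2$, the function $J_{\pi,A}/(q+A)$ thus converges uniformly on $V$ to
\[
\ip xg+\tfrac14|e|^2-\max\{|x-e/2|,\ b|e|/2\}^2.
\]
For a given $\rho=|x-e/2|$, this is largest exactly when $x-e/2$ points along $g$. The function $\rho|g|-\max\{\rho,b|e|/2\}^2$ is largest exactly at $\rho=\max\{\gamma,b\}|e|/2$. The unique maximiser is the viable basket
\[
x^*=\tfrac12\Big(e+\frac{t'}\gamma g\Big),\qquad t':=\max\{\gamma,b\},
\]
and $u(x^*)=\frac S4(1+2t'\cos\alpha+t'^2)$. Hence $y^*(\pi,A)\to\hat y:=u(x^*)+\Delta>S/4$. If $r\geq\hat y$, then the left side of \eqref{eq:fix} would tend to zero. So $r<\hat y$, the good type's baskets are eventually unconstrained maximisers, and they converge to $x^*$.

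It remains to show that $t'=t$. Let
\[
\Gamma(b):=\hat y-u_B=\Delta+\tfrac S4\,(2t'\cos\alpha+t'^2-2b-b^2).
\]
This strictly decreases in $b$ on $[0,\gamma]$, and equals $\Delta-bS\sin^2(\alpha/2)$ on $[\gamma,1]$. The limit of \eqref{eq:fix} is $\mu(\hat y-r)+(1-\mu)(u_B-r)^+=s$. If $b>0$, then $r\geq u_B$, so $\Gamma(b)\geq s/\mu$. If $b<1$, then $r\leq u_B$, so $\Gamma(b)\leq s/\mu$.

Put $\lambda:=(\Delta-s/\mu)/[S\sin^2(\alpha/2)]$. If $b>\gamma$, then $b\leq\lambda$, with equality unless $b=1$. Thus $t'=b=\min\{1,\lambda\}=t$. If $b\leq\gamma$, then $\Gamma(\gamma)\leq\Gamma(b)\leq s/\mu$, so $\lambda\leq\gamma$ and $t'=\gamma=t$. Every convergent subsequence gives the same $t$, and $b=t$ whenever $t>\gamma$. The price formulas follow from $p=a-Mx$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
With $M$ diagonal, the floor means $x\leq e+g$. Moving $x$ straight towards $e+g$ is a price cut. The coordinatewise weighted root mean square of two baskets is a mixture. So (A1)--(A3) hold.

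For any $A$, let $x$ maximise $J_{0,A}$. Then $x_k\geq e_k/2$ for each good $k$, since otherwise raising $x_k$ would raise $u$, $m$ and $d$. By Lemma~\ref{lem:cap}(c),
\[
m=\sum_kM_{kk}\,x_k(e_k-x_k)\leq0.
\]
The terms with $x_k>e_k$ add up to at least $-\ip{e+g}{g}$. Each other term is at least $M_{kk}(e_k^2-x_k^2)/3$, because $x_k\geq(e_k+x_k)/3$. Hence
\[
|e|^2-|x|^2\leq3\ip{e+g}{g}\leq3\gamma(1+\gamma)|e|^2,
\]
that is, $u\geq[1-3\gamma(1+\gamma)]S$. By hypothesis, $y^*(0,A)-u^c>s/\mu$. The left side of \eqref{eq:fix} thus exceeds $s$ at the state $(u^c,\bar A(u^c),0)$. As in Lemma~\ref{lem:state}, it equals $s$ at some state of form (iii), which yields an equilibrium by Lemma~\ref{lem:verify}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:obs}]
(a) Small price cuts give $\pi\geq N(u)m$ and $\pi_G\geq N(u+\Delta)(m+d)$ for all offers. By \eqref{eq:N}, equality holds at the respective type's offers. Some offer of the bad type has positive demand, so $\pi_G>0$. The conclusions of Lemma~\ref{lem:sep} therefore hold with $J=N(u+\Delta)(m+d)$. The proofs of Lemmas~\ref{lem:two} and~\ref{lem:state} and of the converse in Theorem~\ref{thm:char} now apply with $J_{\infty,A}$ in the good type's problem. So does the verification in Lemma~\ref{lem:verify}, because a deviation pays at most $N(u)m$ to the bad type and at most $N(u+\Delta)(m+d)$ to the good type when its margin is nonnegative.

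In case (i), $u_B=\max\{r,u^m\}$ and $y_G=\max\{r,y^m\}$. One of them exceeds $r$, so the larger equals $\max\{u^m,y^m\}$. In the other cases, $u_B<y_G=y^*(\infty,A)$, which equals $y^m$ if $A=0$. Let $A>0$, and let $w_A$ and $w_0$ be the good type's margins at maximisers of $J_{\infty,A}$ and $J_{\infty,0}$. Optimality gives
\[
[Q(y_G)+A]w_A\geq[Q(y^m)+A]w_0,\qquad Q(y^m)w_0\geq Q(y_G)w_A.
\]
Adding these shows that $w_A\geq w_0$. The second inequality then gives $y_G\leq y^m$.

(b) In both markets, \eqref{eq:fix} gives $r\geq y_G-s/\mu>\Delta-s/\mu>S$. The bad type's basket is $e$, and a consumer with an outside option below $\min I$ searches until she meets a good firm or has seen all firms. The mass of the other buyers vanishes in the limit, and their gains from trade are bounded. The surplus difference therefore converges to $q[1-(1-\mu)^n]$ times the difference in $u+m+d$ at the good type's limit baskets.

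These baskets are $\frac12(e+tg/\gamma)$, with $t=1$ under private types by Theorem~\ref{thm:linear}, and $t=\gamma$ under observable types, where the limit basket maximises $m+d$. With $k:=t/2-\gamma$,
\[
u+m+d=\tfrac12|e+g|^2-\tfrac12|x-e-g|^2=\tfrac12|e+g|^2-S\left(\tfrac14-k\cos\alpha+k^2\right).
\]
The value at $t=1$ minus the value at $t=\gamma$ is $\frac S4(1-\gamma)(2\cos\alpha+3\gamma-1)$.
\end{proof}

\end{document}
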